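# Optimal Hashing Exponents for Similarity Measures over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hashing scheme for near neighbor search among $N$ objects is judged by two exponents: it uses space $N^{1+\rho_u}$ and query time $N^{\rho_q}$. We determine the tradeoff between them for strings over any fixed finite alphabet. Similarity may be any function of the frequencies with which pairs of letters are aligned, provided that "near" and "far" are disjoint closed conditions on these frequencies.

The answer is a region defined by two inequalities between mutual informations. A data-dependent structure attains every point of the region on every data set, up to an arbitrarily small loss in the exponents. Outside the region, no list-of-points structure succeeds even on random data, once the two conditions are enlarged by an arbitrarily small amount. We also obtain the following.

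1. For additive measures $\sum_i\varphi(x_i,y_i)$, where $\varphi\ge0$ vanishes exactly on the diagonal, the result extends to arbitrary distance thresholds, with an arbitrarily small loss in the approximation factor $D$.
2. If $\varphi$ is also symmetric, the best exponent of data-independent locality sensitive hashing with dimension-independent collision probabilities is exactly $\min(1,c(\varphi)/D)$. Here $c(\varphi)$ is the value of a semidefinite program.
3. For sets of equal size, with overlap thresholds $0<b_2<b_1<1$ and $b_2<1/2$, there is an exponent strictly below those of both Chosen Path and data-dependent Euclidean hashing.

## 1. INTRODUCTION

Searching a large collection for an object that resembles a query is a basic task in retrieval and data analysis, and the right notion of resemblance changes from one application to the next. Locality sensitive hashing, due to Indyk and Motwani [12], gives a common approach. If near objects collide with probability at least $p_1$ and far objects with probability at most $p_2$, one obtains query time about $N^\rho$ and space about $N^{1+\rho}$, where $\rho=\ln p_1/\ln p_2$.

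Each similarity measure needs its own hash functions. Broder *et al* [8] treated the Jaccard coefficient. Charikar [9] derived hash functions for angles and for the Earth Mover Distance from rounding algorithms. He also asked which measures admit hashing, and showed that the Dice and Overlap coefficients are not exact collision probabilities. For search, however, an exact match is unnecessary. What matters is the smallest exponent that a given measure allows.

This is well understood for Hamming and Euclidean distance. For hash functions chosen independently of the data, the constructions of [12] and of Andoni and Indyk [3] are optimal, as shown by O'Donnell *et al* [16] following Motwani *et al* [14]. Andoni and Razenshteyn [6] did better by letting the hash functions depend on the data. They used the geometry of the sphere to reduce arbitrary data to data that look random. Andoni *et al* [4] extended this to the full tradeoff between space and time, with a matching lower bound in the *list-of-points* model.

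Less is known for other measures. Dubiner [11] analyzed random data with independent coordinates in information theoretic terms. Christiani and Pagh [10] and Ahle and Knudsen [1] improved on min-wise hashing for sets with data-independent filters, and [1] proves matching lower bounds for a range of parameters. Andoni *et al* [5] obtained data-dependent hashing for general metrics from nonlinear spectral gaps, without determining exact exponents.

We consider measures on strings that treat all coordinates alike. Fix an alphabet $\Sigma$ of size $m\ge2$. The *type* $T(x,y)$ of $x,y\in\Sigma^d$ is the distribution of $(x_i,y_i)$ for a uniformly random coordinate $i$. Types of several strings, and their entropies and mutual informations, are defined in the same way. Logarithms are natural, and distances between distributions are in $\ell_1$.

**Definition 1.** *Let* Near *and* Far *be disjoint, nonempty, closed sets of distributions on $\Sigma\times\Sigma$. The* (Near, Far) *search problem is to preprocess $N$ points of $\Sigma^d$ so that the following holds for each query $y$. If some data point $x$ has $T(x,y)\in\mathrm{Near}$, then with probability at least $0.9$ we return a data point $x'$ with $T(x',y)\notin\mathrm{Far}$.*

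This covers any continuous function of the type with two fixed thresholds. Examples are the Jaccard, Dice, Overlap and cosine coefficients, for sets whose density is bounded below. Neither symmetry nor a triangle inequality is assumed.

### 1.1 Our Results

A *model* $M$ is the distribution of a triple $(S,X,Y)$, where $X,Y\in\Sigma$ and $S$ takes finitely many values. Think of $S$ as the class of a coordinate, $X$ as a letter of a data point, and $Y$ as the corresponding letter of a nearby query. Let $w_\sigma=\mathbf{Pr}[S=\sigma]$, and let the *component* $J_\sigma$ be the distribution of $(X,Y)$ given $S=\sigma$. Write $J^\otimes$ for the product of the marginals of $J$, and put

$$\mathrm{near}(M)=\sum_\sigma w_\sigma J_\sigma,\qquad \mathrm{far}(M)=\sum_\sigma w_\sigma J_\sigma^\otimes .$$

The model is *hard* if $\mathrm{near}(M)\in\mathrm{Near}$ and $\mathrm{far}(M)\in\mathrm{Far}$.

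**Definition 2.** *The region $\mathcal R$ consists of the pairs $(\rho_q,\rho_u)\in[0,\infty)^2$ with the following property. For every hard model and every $\epsilon>0$, there is a finite-valued random variable $U$, jointly distributed with $(S,X,Y)$, such that*

$$\begin{aligned} I(U;X\mid Y,S)&<(\rho_q+\epsilon)\,I(U;X\mid S),\\ I(U;Y\mid X,S)&<(\rho_u+\epsilon)\,I(U;X\mid S).\end{aligned}\tag{1}$$

The variable $U$ plays the role of a hash value. The information $I(U;X\mid S)$ measures how much it narrows down the data. The left sides measure how many buckets a query must probe and how many buckets a data point must occupy.

Our main result, in Section 4, is that every pair in $\mathcal R$ is attained on **every** data set, up to a factor $N^\epsilon$, with polynomial preprocessing time. Section 3 shows that pairs outside $\mathcal R$ are impossible for list-of-points structures, once Near and Far are enlarged by an arbitrarily small amount. This is the sense of optimality used in [4]: a structure that looks at the data does as well in the worst case as lists fixed in advance can do on random data. It is not a cell-probe lower bound.

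Section 5 treats *additive* measures

$$\Phi(x,y)=\sum_{i=1}^d\varphi(x_i,y_i),$$

where throughout $\varphi\ge0$, and $\varphi(a,b)=0$ exactly when $a=b$. Here the distance threshold may be arbitrary. An example is the generalized KL-divergence, with $\varphi(a,b)=a\ln(a/b)-a+b$ on a finite set of positive numbers. Section 5.1 gives the improved exponent for sets.

We begin, in Section 2, with hash functions that ignore the data. For symmetric additive measures, the method proposed in [9] turns out to be optimal: solve a semidefinite program and round its vectors.

Several ingredients come from earlier work. Removing dense clusters before hashing is the strategy of [6]. Our filters belong to the family studied in [11, 1], and our list-of-points bound follows the hypercontractive arguments of [4, 1]. The main new step is a reduction from arbitrary data to random-looking data that uses no geometry. We condition on a few data points, and each conditioning lowers an entropy. This idea is also borrowed from a rounding algorithm, the global correlation rounding of Barak *et al* [7] and Raghavendra and Tan [17].

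## 2. HASH FUNCTIONS THAT IGNORE THE DATA

Let $\varphi$ be symmetric and $D>1$. Call a pair $0<p_2<p_1<1$ *feasible* if, for every $d$ and $r>0$, some distribution on hash functions on $\Sigma^d$ has collision probability at least $p_1$ when $\Phi\le r$ and at most $p_2$ when $\Phi\ge Dr$. Let $\rho(\varphi,D)$ be the infimum of $\ln p_1/\ln p_2$ over feasible pairs, or $1$ if there are none.

Let $c(\varphi)$ be the least $c$ for which there are Euclidean vectors $u_a$, $a\in\Sigma$, with

$$\varphi(a,b)/c\ \le\ \|u_a-u_b\|_2^2\ \le\ \varphi(a,b).\tag{2}$$

Maximizing $1/c$ is a semidefinite program.

We use the following result of Andoni and Indyk [3]. For all $C>1$ and $\epsilon>0$, there are $0<p_2<p_1<1$ with $\ln p_1/\ln p_2\le C^{-2}+\epsilon$ such that Euclidean space of any dimension has a hash family with collision probability at least $p_1$ at distance at most $1$, and at most $p_2$ at distance at least $C$.

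**Theorem 1.** *For symmetric $\varphi$, $\ \rho(\varphi,D)=\min(1,c(\varphi)/D)$.*

**Proof.** For the upper bound, suppose $D>c(\varphi)$. Map $x$ to $(u_{x_1},\dots,u_{x_d})/\sqrt r$ and apply [3] with $C^2=D/c(\varphi)$.

The lower bound combines the duality of Linial *et al* [13] with the log-convexity argument of [16]. Fix $0<c'<c(\varphi)$. We claim that there are nonnegative weights $w^+,w^-$ on unordered pairs of letters, with graph Laplacians $L^+,L^-$, such that

$$L^-\preceq L^+,\qquad \sum w^-\varphi>c'\sum w^+\varphi .$$

If $c'<1$, take all weights equal to $1$. Otherwise the box $\prod[\varphi(a,b)/c',\varphi(a,b)]$ is disjoint from the closed convex cone of squared Euclidean distances. Some linear functional $w^+-w^-$, split into its positive and negative parts, is then nonnegative on the cone and negative on the box. Evaluating it on one-dimensional configurations, and at the corner of the box where it is largest, proves the claim.

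Let $g=\max(1,D/c')$ and $g'>g$. For small $\delta>0$, the matrices $K_1=I-\delta L^+$ and $K_2=I-g\delta L^-$ are symmetric, stochastic and positive semidefinite. Since $1-gt\ge(1-t)^{g'}$ for small $t\ge0$, we also have

$$K_2\succeq I-g\delta L^+\succeq K_1^{g'} .$$

Choose $x$ uniformly, and obtain $y$ by applying $K_j$ independently to each letter. The mean cost $\mu_j$ per coordinate satisfies $\mu_2>D\mu_1$. Take $r=\mu d$ with $\mu_1<\mu<\mu_2/D$. As $d\to\infty$, with probability $1-o(1)$ we have $\Phi\le r$ under $K_1$ and $\Phi\ge Dr$ under $K_2$.

For a feasible hash family, the matrix $G(x,y)=m^{-d}\,\mathbf{Pr}[h(x)=h(y)]$ is positive semidefinite and has trace $1$. Tensor powers preserve the order of positive semidefinite matrices. Hence

$$p_2+o(1)\ge\mathrm{tr}(GK_2^{\otimes d})\ge\mathrm{tr}\big(G(K_1^{\otimes d})^{g'}\big)\ge\big(\mathrm{tr}(GK_1^{\otimes d})\big)^{g'}\ge(p_1-o(1))^{g'},$$

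where the third step is Jensen's inequality in an eigenbasis of $K_1^{\otimes d}$. Thus $\ln p_1/\ln p_2\ge1/g'$. Now let $g'\to g$ and $c'\to c(\varphi)$. □

For example, let $\varphi(a,b)=|a-b|^p$ on $\{0,\dots,m-1\}$, with $p\ge2$. The choice $u_a=a$ and the triangle inequality give $c(\varphi)=(m-1)^{p-2}$. Feasible pairs exist exactly when $D$ exceeds this number.

## 3. LIMITS IMPOSED BY RANDOM DATA

We first restate the failure of (1) as an inequality between relative entropies. Such inequalities are a form of hypercontractivity; see Ahlswede and Gács [2] and Nair [15].

**Lemma 1.** *Suppose $(\rho_q,\rho_u)\in[0,\infty)^2$ is not in $\mathcal R$. Then there are a hard model, $\theta\in[0,1]$, and $\rho$ with $\theta\rho_q+(1-\theta)\rho_u<\rho\le\theta$, such that the following holds for $\alpha=1-\theta+\rho$ and $\beta=\theta$. Every component $J$ of positive weight and every distribution $T$ on $\Sigma\times\Sigma$ satisfy*

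$$\mathrm{KL}(T\|J)\ge\alpha\,\mathrm{KL}(T_X\|J_X)+\beta\,\mathrm{KL}(T_Y\|J_Y).\tag{3}$$

**Proof.** Take a hard model and $\epsilon>0$ for which no $U$ satisfies (1). To each $U$ associate the point of the plane obtained by subtracting the right sides of (1) from the left sides. These points form a convex set, because we may choose between two variables with an independent coin and include the coin in $U$. The set misses the open negative quadrant. So for some $\theta\in[0,1]$ and $\rho=\theta\rho_q+(1-\theta)\rho_u+\epsilon$, every $U$ satisfies

$$\theta I(U;X\mid Y,S)+(1-\theta)I(U;Y\mid X,S)\ge\rho\, I(U;X\mid S).$$

Since $\mathrm{near}(M)\neq\mathrm{far}(M)$, we have $H(X\mid S)>0$, and the choice $U=X$ gives $\rho\le\theta$. By the chain rule, the inequality can be rewritten as

$$I(U;X,Y\mid S)\ge\alpha I(U;X\mid S)+\beta I(U;Y\mid S).$$

To prove (3) for $J_\sigma$, we may assume that $T$ is supported within the support of $J_\sigma$. Let $U=0$ when $S\ne\sigma$. Given $(S,X,Y)=(\sigma,a,b)$, let $U=1$ with probability $\lambda T(a,b)/J_\sigma(a,b)$, and $U=0$ otherwise. The three informations equal $\lambda w_\sigma$ times the three divergences in (3), up to $O(\lambda^2)$. Let $\lambda\to0$. □

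A *list-of-points* structure [4] is a possibly random collection of pairs $(A_j,B_j)$ of subsets of $\Sigma^d$, chosen without seeing the data. List $j$ holds the data points in $A_j$. A query $y$ scans the lists with $y\in B_j$ and must find its answer there. The space is at least the total length of the lists. The query time is the number of scanned lists plus their total length.

Write $\mathrm{Near}_\delta$ and $\mathrm{Far}_\delta$ for the closed $\delta$-neighborhoods of Near and Far.

**Theorem 2.** *Suppose $(\rho_q,\rho_u)\in[0,\infty)^2$ is not in $\mathcal R$. There is $\epsilon>0$ such that, for every sufficiently small $\delta>0$, all large $N$ and all $d\ge C(\delta)\ln N$, no list-of-points structure solves $(\mathrm{Near}_\delta,\mathrm{Far}_\delta)$ search with expected space $N^{1+\rho_u+\epsilon}$ and expected query time $N^{\rho_q+\epsilon}$.*

**Proof.** Take the model of Lemma 1 and discard its components of weight zero. Fix a string $s$ whose type is within $\delta/2$ of $w$. Let $\mathbf J=\prod_iJ_{s_i}$, with marginals $\mu$ and $\nu$ on $\Sigma^d$. Draw $(x,y)$ from $\mathbf J$, and draw the other $N-1$ data points independently from $\mu$.

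By Hoeffding's inequality, with probability $1-o(1)$ we have $T(x,y)\in\mathrm{Near}_\delta$, and $T(x',y)\in\mathrm{Far}_\delta$ for every other data point $x'$. So $x$ must lie in a scanned list with probability at least $0.9-o(1)$.

Inequality (3) also holds for $\mathbf J$. To see this, expand $\mathrm{KL}(T\|\mathbf J)$ by the chain rule and apply (3) to coordinate $i$, conditioned on all earlier pairs of letters. By convexity, dropping the earlier $Y$ letters from the conditioning can only decrease the $X$ term, and likewise for the $Y$ term. Summing over $i$ gives the claim. Taking $T$ to be $\mathbf J$ conditioned on $A\times B$, and using $\rho\le\theta$, we get

$$\mathbf J(A\times B)\le\mu(A)^{1-\theta+\rho}\nu(B)^\theta\le(N-1)^{-\rho}\mu(A)^{1-\theta}\big[\nu(B)(1+(N-1)\mu(A))\big]^\theta .$$

The expected space is at least $N\,\mathbf E\sum_j\mu(A_j)$. The expected time is at least $\mathbf E\sum_j\nu(B_j)(1+(N-1)\mu(A_j))$. By a union bound and Hölder's inequality, the probability that $x$ lies in a scanned list is at most

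$$(N-1)^{-\rho}\,N^{(1-\theta)(\rho_u+\epsilon)+\theta(\rho_q+\epsilon)} .$$

This tends to $0$ if $\epsilon<\rho-\theta\rho_q-(1-\theta)\rho_u$. □

## 4. NEAR NEIGHBOR SEARCH FOR ARBITRARY DATA

We count real arithmetic and random choices at unit cost, and assume that membership of $T(x,y)$ in Far can be tested in time $O(d)$. Constants may depend on $\Sigma$, Near, Far, the exponents and $\epsilon$, but not on $N$ or $d$.

**Theorem 3.** *Let $(\rho_q,\rho_u)\in\mathcal R$ and $\epsilon>0$. For every $d$ and every set of $N$ points in $\Sigma^d$,* (Near, Far) *search can be solved with expected space $O(dN+N^{1+\rho_u+\epsilon})$, expected query time $O(dN^{\rho_q+\epsilon})$, and expected preprocessing time $O(dN^{2+\rho_u+\epsilon})$.*

The proof occupies this section. We first show that the variables $U$ of Definition 2 can be chosen with bounds that do not depend on the number of values of $S$. This matters because the algorithm will refine its classes of coordinates as it runs.

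Call a model *$\delta$-hard* if $\mathrm{near}(M)\in\mathrm{Near}_\delta$ and $\mathrm{far}(M)\in\mathrm{Far}_\delta$. We specify $U$ by its conditional probabilities $W(u\mid\sigma,a,b)$ given $(S,X,Y)$.

**Lemma 2.** *There are $\delta,\kappa>0$ and $\Lambda\ge1$ such that every $\delta$-hard model has a variable $U$ satisfying (1), $I(U;X\mid S)\ge\kappa$, and*

$$W(u\mid\sigma,a,b)\le\Lambda\,W(u\mid\sigma,a',b')\quad\text{for all }u,\sigma,a,b,a',b'.\tag{4}$$

**Proof.** First consider models with $S\in\{1,\dots,2m^2\}$. They form a compact set on which near and far are continuous. For each hard model, take a $W$ satisfying (1), and perturb it so that all its entries are positive. By continuity, the same $W$ satisfies (1) on an open neighborhood of the model, with $I(U;X\mid S)$ bounded away from zero.

Finitely many of these neighborhoods cover the hard models, which gives $\kappa$ and $\Lambda$. The complement of their union is compact and contains no hard model. Hence it contains no $\delta$-hard model if $\delta$ is small enough.

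Now take any $\delta$-hard model $M$. Consider the polytope of weight vectors $w'\ge0$ with

$$\sum_\sigma w'_\sigma J_\sigma=\mathrm{near}(M),\qquad\sum_\sigma w'_\sigma J^\otimes_\sigma=\mathrm{far}(M).$$

Each vertex has at most $2m^2$ nonzero entries and defines a $\delta$-hard model. Write $w$ as the expectation of a random vertex $V$. We can generate $M$ by drawing $V$, then $S$ from $V$, and then $(X,Y)$ from $J_S$.

Let $U=(V,U_V)$, where $U_V$ is the variable already found for the model $V$. Given $S$, the vertex $V$ is independent of $(X,Y)$. So each information in (1) is the average of its values over the vertices. Also (4) holds, since the new factor $\mathbf{Pr}[V=v\mid S=\sigma]$ does not involve $a$ or $b$. If $w_\sigma=0$, we take $W(\cdot\mid\sigma,a,b)$ independent of $a$ and $b$. □

Let $W_0(u\mid\sigma)$, $W_X(u\mid\sigma,a)$ and $W_Y(u\mid\sigma,b)$ be obtained by averaging $W$ over the missing letters according to $J_\sigma$. Conditional distributions of letters on null events are fixed arbitrarily. For each $\sigma$, all these distributions of $u$ have the same support, and their ratios are at most $\Lambda$.

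We choose the remaining constants in the following order. With $\rho^*=\max(\rho_q,\rho_u)+2\epsilon$, let

$$\gamma=\min\Big(\frac\kappa6,\frac{\epsilon\kappa}{3+3\rho^*}\Big),\qquad \xi=\min\Big(\frac{\delta}{2m^2},\frac{\gamma}{4\Lambda}\Big),\qquad \eta=\frac{\xi^4}{8m^2},\qquad t^*=\Big\lfloor\frac{\ln m}{\eta}\Big\rfloor .$$

For each $0\le t\le t^*$, fix two finite objects:

- a partition of the distributions on $\Sigma^t\times\Sigma$ into *cells* of diameter at most $\xi$;
- a list of $\delta$-hard models with $S\in\Sigma^t$, called *templates*, such that every $\delta$-hard model with $S\in\Sigma^t$ is within $\xi$ of one of them. Each template comes with the $W$ of Lemma 2.

Let $G$ bound the number of cells and the number of templates. Finally, choose an integer $k\ge3$ with

$$k\gamma^2\ge48\ln^2\Lambda,\qquad e^{k\gamma}\ge8G^2,\qquad k\kappa\epsilon\ge2,\tag{5}$$

and put $\tau=\xi^2/(2m^{k+1})$.

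### 4.1 Data that Look Random

A *context* is a list of $t\le t^*$ data points, viewed as a single string $s\in(\Sigma^t)^d$. It divides the coordinates into classes. A nonempty set $C$ of data points is a *core* for $s$ if

1. the types $T(s,x)$, $x\in C$, lie in one cell, and
2. for each $z\in C$, fewer than $\tau|C|$ points $x\in C$ have $I(x;z\mid s)>\eta$.

Let $\pi_x(a\mid\sigma)$ be the frequency of the letter $a$ in $x$ among the coordinates with $s_i=\sigma$. Write $\mathbf E_i$ for an average over coordinates. The next lemma says that, under any one test, most points of a core behave as if their letters were drawn from $\pi_x$.

**Lemma 3.** *Let $C$ be a core for $s$, let $x\in C$, and let $g:[d]\times\Sigma\to[0,1]$. All but at most $m^{-k}|C|$ points $x'\in C$ satisfy*

$$\Big|\mathbf E_i\,g(i,x'_i)-\mathbf E_i\sum_a\pi_x(a\mid s_i)g(i,a)\Big|\le2\xi .$$

**Proof.** Use the inner product $\langle f,g\rangle=\mathbf E_i\sum_af(i,a)g(i,a)$, and put

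$$v_z(i,a)=\mathbf 1[z_i=a]-\pi_z(a\mid s_i).$$

Then $\langle v_z,v_z\rangle\le1$ and $\langle g,g\rangle\le m$. By property 1, replacing $\pi_x$ with $\pi_{x'}$ changes the second average in the lemma by at most $\xi$. So it suffices to bound the size of $E=\{z\in C:|\langle v_z,g\rangle|>\xi\}$.

We have

$$\langle v_z,v_{z'}\rangle=\sum_{\sigma,a}\Big(T(s,z,z')(\sigma,a,a)-T(s)(\sigma)\,\pi_z(a\mid\sigma)\,\pi_{z'}(a\mid\sigma)\Big).$$

By Pinsker's inequality, this is at most $\sqrt{2I(z;z'\mid s)}$ in absolute value. Add up the vectors $v_z$, $z\in E$, each with the sign of $\langle v_z,g\rangle$. The Cauchy–Schwarz inequality and property 2 give

$$\xi^2|E|^2\le m\sum_{z,z'\in E}|\langle v_z,v_{z'}\rangle|\le m\big(\sqrt{2\eta}\,|E|^2+\tau|C||E|\big).$$

Since $m\sqrt{2\eta}=\xi^2/2$, we get $|E|\le2m\tau|C|/\xi^2=m^{-k}|C|$. □

The type $T(s,x,y)$ is itself a model. If it is not $\delta$-hard, the query can be answered by sampling.

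**Lemma 4.** *Let $C$ be a core for $s$ and let $x\in C$. Suppose $T(x,y)\in\mathrm{Near}$ and $M=T(s,x,y)$ is not $\delta$-hard. Then at least half of the points $x'\in C$ have $T(x',y)\notin\mathrm{Far}$.*

**Proof.** Since $\mathrm{near}(M)\in\mathrm{Near}$, the distance from $\mathrm{far}(M)$ to Far exceeds $\delta$. For each pair $(a,b)$, apply Lemma 3 to $g(i,a')=\mathbf 1[a'=a,\ y_i=b]$. The two averages are $T(x',y)(a,b)$ and $\mathrm{far}(M)(a,b)$. So, except for a fraction $m^{2-k}\le1/2$ of the core, $T(x',y)$ is within $2m^2\xi\le\delta$ of $\mathrm{far}(M)$. □

### 4.2 Filters

Fix a context $s$ and a template. Let $I_X$, $I_Y$ and $I_{XY}$ denote $I(U;X\mid S)$, $I(U;Y\mid S)$ and $I(U;X,Y\mid S)$ in the template.

A *filter* consists of $k$ independent pairs $(i,u)$, where $i$ is a uniformly random coordinate and $u$ is drawn from $W_0(\cdot\mid s_i)$. Taking products over these pairs, define

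$$A(x)=\prod\frac{W_X(u\mid s_i,x_i)}{W_0(u\mid s_i)},\qquad B(y)=\prod\frac{W_Y(u\mid s_i,y_i)}{W_0(u\mid s_i)} .$$

A data point $x$ *passes* if $A(x)\ge e^{k(I_X-\gamma)}$. A query $y$ passes if $B(y)\ge e^{k(I_Y-\gamma)}$. Both products have mean $1$, so for all $x$ and $y$,

$$\mathbf{Pr}[x\text{ passes}]\le e^{-k(I_X-\gamma)},\qquad\mathbf{Pr}[y\text{ passes}]\le e^{-k(I_Y-\gamma)}.\tag{6}$$

**Lemma 5.** *Let $C$ be a core for $s$, let $x\in C$, and suppose $T(s,x,y)$ is within $\xi$ of the template. With probability at least $\frac12e^{-k(I_{XY}+\gamma)}$, both $x$ and $y$ pass and at most $e^{-k(I_X-3\gamma)}|C|$ points of $C$ pass.*

**Proof.** Let $\mathbf{Pr}^*$ be the distribution on filters in which each $u$ is drawn from $W(\cdot\mid s_i,x_i,y_i)$ instead. Its density with respect to the original distribution is

$$L=\prod\frac{W(u\mid s_i,x_i,y_i)}{W_0(u\mid s_i)} .$$

Under $\mathbf{Pr}^*$, each of $\ln A(x)$, $\ln B(y)$ and $\ln L$ is a sum of $k$ independent terms bounded by $\ln\Lambda$ in absolute value. The means of these terms are within $\xi\ln\Lambda\le\gamma/2$ of $I_X$, $I_Y$ and $I_{XY}$ respectively. By Chebyshev's inequality and (5), with probability at least $3/4$ both $x$ and $y$ pass and $L\le e^{k(I_{XY}+\gamma)}$.

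To count the points that pass, define

$$g(i,a)=\sum_uW(u\mid s_i,x_i,y_i)\,\frac{W_X(u\mid s_i,a)}{W_0(u\mid s_i)}\ \in[0,\Lambda].$$

Then $\mathbf E^*A(x')=(\mathbf E_i\,g(i,x'_i))^k$ for every $x'$. Let $\hat\pi(\cdot\mid\sigma)$ be the distribution of $X$ given $S=\sigma$ in the template. Since $\sum_a\hat\pi(a\mid\sigma)W_X(u\mid\sigma,a)=W_0(u\mid\sigma)$, we have $\sum_a\hat\pi(a\mid s_i)g(i,a)=1$ for every $i$.

The types $T(s,x)$ and $T(s)$ are each within $\xi$ of the corresponding marginals of the template. Therefore $\mathbf E_i\|\pi_x(\cdot\mid s_i)-\hat\pi(\cdot\mid s_i)\|_1\le2\xi$. Applying Lemma 3 to $g/\Lambda$, we find that all but $m^{-k}|C|$ points $x'\in C$ satisfy

$$\mathbf E_i\,g(i,x'_i)\le1+4\Lambda\xi\le e^\gamma .$$

By Markov's inequality, each such point passes with $\mathbf{Pr}^*$-probability at most $e^{-k(I_X-2\gamma)}$. As $I_X\le\ln m$, the expected number of points of $C$ that pass is at most $2e^{-k(I_X-2\gamma)}|C|$. This number exceeds the bound in the lemma with probability at most $2e^{-k\gamma}\le1/4$.

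Thus, with $\mathbf{Pr}^*$-probability at least $1/2$, the desired event occurs and $L\le e^{k(I_{XY}+\gamma)}$. Dividing by this bound on the density proves the lemma. □

### 4.3 The Search Tree

Each node of the tree has a nonempty set of data points and a context $s$. The root has all the data and the empty context. At a node, we divide the points into *groups* according to the cell of $T(s,x)$, and process each group as follows.

1. Let $P$ be the set of points remaining in the group. Suppose some $z\in P$ has $I(x;z\mid s)>\eta$ for at least $\tau|P|$ points $x\in P$. Remove those points and give them to a *cluster child* with context $(s,z)$. Repeat as long as such a $z$ exists.
2. What remains, if nonempty, is a core $C$. Store a pointer to one uniformly random point of $C$.
3. For each template with the same range as $s$, draw $\lceil2e^{k(I_{XY}+\gamma)}\rceil$ independent filters. For each filter, consider the points of $C$ that pass. If their number is positive and at most $e^{-k(I_X-3\gamma)}|C|$, give them to a *filter child* with context $s$.

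A query starts at the root. At each node it tests the stored points, and reports one whose type with $y$ is not in Far, if there is one. It visits all cluster children, and those filter children whose filter it passes.

Every point $x$ of a cluster child has $H(x\mid s,z)<H(x\mid s)-\eta$. Since $H(x)\le\ln m$, no context contains more than $t^*$ points. A filter child is smaller than its parent by a factor of at least $e^{k\kappa/2}$. So the tree is finite. Each removal in step 1 takes at least a $\tau$ fraction of what remains, so a node has at most $K=G(1+\tau^{-1}\ln N)$ cluster children.

**Proof of Theorem 3.** *Query time.* Let $\rho=\rho_q+2\epsilon$, and fix any query. Consider a node with $n$ points and a context of $t^*-j$ points. We claim that the expected number of nodes visited in its subtree is at most $(4K)^{j+1}n^\rho$. We use induction on $j$ and then on $n$.

The node itself contributes $1$, and its cluster children contribute at most $K(4K)^jn^\rho$. Each of these is at most a quarter of the claimed bound. By (6), the filter children of one group and one template contribute at most

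$$3e^{k(I_{XY}+\gamma)}\cdot e^{-k(I_Y-\gamma)}\cdot(4K)^{j+1}\big(ne^{-k(I_X-3\gamma)}\big)^\rho .$$

Now $I_{XY}-I_Y=I(U;X\mid Y,S)$. So (1) and the choice of $\gamma$ give

$$I_{XY}-I_Y+2\gamma-\rho(I_X-3\gamma)\le-\epsilon\kappa+(2+3\rho^*)\gamma\le-\gamma .$$

There are at most $G^2$ pairs of a group and a template, and $3G^2e^{-k\gamma}\le1/2$ by (5). This proves the claim. Each visited node costs $O(d)$, so the expected query time for one tree is $O(dN^{\rho_q+2\epsilon}\log^{t^*+1}N)$.

*Space and preprocessing.* Apply the same induction to the nodes containing a fixed data point. Now we use the first bound in (6) and the identity $I_{XY}-I_X=I(U;Y\mid X,S)$. The expected sum of the sizes of all nodes is therefore $O(N^{1+\rho_u+2\epsilon}\log^{t^*+1}N)$.

A node stores pointers to its children, a constant number of samples, and a constant number of filters with the letters of $s$ that they use. A node with $n$ points is built in time $O(dn^2)$, by computing all pairwise informations. This is $O(dN)$ per point of the node.

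*Success probability.* Let $T(x,y)\in\mathrm{Near}$. We claim that from a node with $n$ points, one of which is $x$, the query succeeds with probability at least $\frac12n^{-\epsilon}$. We use the same induction.

If $x$ goes to a cluster child, the query follows it. Otherwise $x$ lies in a core. If $T(s,x,y)$ is not $\delta$-hard, the stored point succeeds with probability at least $1/2$, by Lemma 4.

If $T(s,x,y)$ is $\delta$-hard, it is within $\xi$ of a template. By Lemma 5, with probability at least $1-1/e>1/2$ the query visits a filter child containing $x$. By (5), the success probability is then at least

$$\tfrac12\cdot\tfrac12\big(ne^{-k\kappa/2}\big)^{-\epsilon}\ge\tfrac12n^{-\epsilon}.$$

Hence $O(N^\epsilon)$ independent trees give success probability $0.9$. Replacing $\epsilon$ by $\epsilon/4$ throughout completes the proof. □

## 5. ADDITIVE MEASURES AND SETS

Definition 1 concerns thresholds proportional to $d$. For additive measures we can remove this restriction, and one component suffices. For $D>1$, define $\mathcal R(\varphi,D)$ as in Definition 2, using in place of the hard models the one-component models $J$ with

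$$\mathbf E_{J^\otimes}\varphi\ge D\,\mathbf E_J\varphi\quad\text{and}\quad\mathbf E_{J^\otimes}\varphi>0.\tag{7}$$

In *$D$-approximate search* with threshold $r$, we must return a point with $\Phi\le Dr$ whenever some data point has $\Phi\le r$. Here $\varphi$ need not be symmetric.

**Theorem 4.** *If $(\rho_q,\rho_u)\in\mathcal R(\varphi,D)$, then for all $D'>D$ and $\epsilon>0$, $D'$-approximate search can be solved for every $d$ and $r$ with expected space $O(dN^{1+\rho_u+\epsilon})$ and expected query time $O(dN^{\rho_q+\epsilon})$.*

*For a nonnegative pair outside $\mathcal R(\varphi,D)$, there is $\epsilon>0$ such that list-of-points structures cannot achieve these bounds for all $d$ and $r$ at any factor $1<D'<D$.*

**Proof.** For the second statement, take a $J$ witnessing that the pair is outside the region, and let $\mu=\mathbf E_{J^\otimes}\varphi$. Apply Theorem 2 with $\mathrm{Near}=\{T:\mathbf E_T\varphi\le\mu/D\}$, $\mathrm{Far}=\{T:\mathbf E_T\varphi\ge\mu\}$, a small $\delta$, and $d=\Theta(\log N)$.

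For the first statement, consider these two sets for any small fixed $\mu>0$. Every hard model has a component of positive weight satisfying (7). This follows by averaging, because $\mathbf E_{J^\otimes}\varphi=0$ implies $\mathbf E_J\varphi=0$. Use the variable $U$ of that component, and a constant on the other components. This shows that $(\rho_q,\rho_u)\in\mathcal R$, so Theorem 3 applies. It remains to reduce a general threshold to this case.

Scale $\varphi$ so that its nonzero values lie in $[1,\Gamma]$, and assume $\epsilon\le1$. If $r<1$, the problem is exact matching, so let $r\ge1$. As in [12], sample each coordinate with probability $1-N^{-\epsilon/r}$, and put strings in the same bucket if they agree on the sample.

A pair with $\Phi(x,y)\le r$ collides with probability at least $N^{-\epsilon}$. A pair at Hamming distance more than $3r/\epsilon$ collides with probability at most $N^{-3}$. So with probability at least $N^{-\epsilon}/2$, the query lands in the bucket of $x$, and the query and all points of this bucket are within Hamming distance $h=6r/\epsilon$ of its first point $z$.

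In each bucket we create new coordinates, independently, as follows. Choose a uniformly random letter $a$. Sample each $i$ with $z_i=a$ with probability $\lambda/h$, where $\lambda$ is a small constant. The new letter of a string is its first sampled letter different from $a$, or $a$ if there is none.

For $x'$ in the bucket, let $Z$ count the sampled coordinates at which $x'$ or $y$ differs from $z$. If $Z\le1$, the cost of the new pair of letters equals the total cost of the sampled coordinates. Otherwise the two differ by at most $\Gamma Z$. Since $\mathbf E[Z(Z-1)]\le4\lambda^2$, the expected cost of a new coordinate is within $4\Gamma\lambda^2$ of

$$r'\,\Phi(x',y)/r,\qquad\text{where } r'=\lambda\epsilon/(6m).$$

Choose $\zeta>0$ with $D(1+\zeta)+\zeta\le D'$, and then $\lambda$ so small that $4\Gamma\lambda^2\le\zeta r'/2$. Take $O(\log N)$ new coordinates. By Hoeffding's inequality, with probability $0.9$ the average cost is within $\zeta r'$ of $r'\Phi(x',y)/r$ for all $x'$ in the bucket.

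Apply Theorem 3 to the new strings, with $\mu=D(1+\zeta)r'$. The point $x$ is near, and any valid answer has $\Phi\le D'r$. We repeat the construction $O(N^\epsilon)$ times, check each answer against $\Phi$, and rescale $\epsilon$. □

### 5.1 Sets of Equal Size

Suppose the data and the query are subsets of $[d]$ of a common size $\ell$. Given that some data set has $|x\cap y|\ge b_1\ell$, we seek one with $|x'\cap y|>b_2\ell$. For such sets the Jaccard, Dice, Overlap and cosine coefficients are all increasing functions of $|x\cap y|$.

When $\rho_q=\rho_u$, Chosen Path [10] and data-dependent Euclidean hashing [6] give the exponents

$$\rho_1=\frac{\ln b_1}{\ln b_2},\qquad\rho_2=\frac{1-b_1}{1+b_1-2b_2}.$$

Their minimum $\rho_0$ is the best earlier bound we know that holds for all $\ell$ and $d$. The gains in [1] depend on the density $\ell/d$.

**Theorem 5.** *Let $0<b_2<b_1<1$ and $b_2<1/2$. There is $\rho<\min(\rho_1,\rho_2)$ such that, for all $\ell$ and $d$, this problem can be solved with expected space $O(dN^{1+\rho})$ and expected query time $O(dN^\rho)$.*

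**Proof.** Let $\zeta>0$ be small and $\omega=\zeta/2$. Create $O(\log N)$ binary coordinates, each recording whether a set meets an independent random sample of $[d]$ of rate $\omega/\ell$. A coordinate is $1$ with probability within $\omega^2$ of $\omega$. For sets with overlap $b\ell$, both coordinates are $1$ with probability within $\omega^2$ of $b\omega$.

By Hoeffding's inequality, it suffices to solve the following problem. Near consists of the types with both densities in $[(1-\zeta)\omega,(1+\zeta)\omega]$ and $T(1,1)\ge(b_1-\zeta)\omega$. Far consists of the types with $T(1,1)\le(b_2+\zeta)\omega$. By Theorem 3, we are done if $(\rho_0-\zeta,\rho_0-\zeta)\in\mathcal R$ for some small $\zeta$.

Suppose this fails along a sequence $\zeta\to0$. Lemma 1 gives hard models whose components satisfy (3), with $\alpha,\beta\le1$. Decreasing $\alpha$ and $\beta$, we may assume $\alpha+\beta=1+\rho_0-\zeta$. Describe a component by $p=\mathbf{Pr}[X=1]$, $q=\mathbf{Pr}[Y=1]$ and $t=J(1,1)$. We use two consequences of (3):

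$$t\le p^\alpha q^\beta,\qquad t-pq\le\sqrt{(\tfrac1\alpha-1)(\tfrac1\beta-1)}\ \sqrt{p(1-p)q(1-q)}.\tag{8}$$

The first comes from taking $T$ concentrated on $(1,1)$. The second is trivial if $X$ or $Y$ is constant. Otherwise let $Q$ be their $2\times2$ correlation matrix. Take $T=(1+\lambda f)J$, where $f$ is a linear combination of the standardized $X$ and $Y$. The terms of order $\lambda^2$ in (3) give $Q\succeq Q\,\mathrm{diag}(\alpha,\beta)\,Q$. Hence $Q\preceq\mathrm{diag}(1/\alpha,1/\beta)$, which gives the second inequality.

We now pass to a limit. For a component with $\mu=(p+q)/2>0$, put

$$(\hat p,\hat q,\hat t,z)=(p,q,t,pq)/\mu,$$

and give it weight $w_\sigma\mu/\omega$. These parameters and $\mu$ are bounded. Along a subsequence, $\alpha$ and $\beta$ converge, and the weights converge weakly to a probability distribution on the parameters. In the limit, $\alpha+\beta=1+\rho_0$ and

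$$\mathbf E\hat p=\mathbf E\hat q=1,\qquad\mathbf E\hat t\ge b_1,\qquad\mathbf Ez\le b_2 .$$

Both $\alpha$ and $\beta$ are less than $1$, since otherwise (8) gives $\hat t\le z$ and hence $b_1\le b_2$. Put $c=(1-\rho_0)/(1+\rho_0)$. Then $(\frac1\alpha-1)(\frac1\beta-1)=1-\rho_0/(\alpha\beta)\le c^2$. So on the support of the limit, (8) gives

$$\hat t\le z^{\rho_0}\,\hat p^{\,1-\beta}\,\hat q^{\,1-\alpha},\tag{9}$$

$$\hat t-z\le c\sqrt{(\hat p-z)(\hat q-z)}\le c(1-z).\tag{10}$$

Suppose a point of the support has $p=q\in(0,1/2)$ and $0<t<p$. Its component $J$ has full support, so it satisfies (3) by continuity. Let $T$ be $J$ with the masses of $(0,0)$ and $(1,1)$ exchanged. Then (3) becomes

$$\frac{1-2p+t}{t}\ge\Big(\frac{1-p}{p}\Big)^{1+\rho_0}.\tag{11}$$

In each of the two cases we find such a point that violates (11).

*Case $\rho_0=\rho_1$.* By (9) and Hölder's inequality, $b_1\le\mathbf E\hat t\le b_2^{\rho_0}=b_1$. Equality forces $z/b_2=\hat p=\hat q=1$ almost surely. Thus $p=q=b_2$ and $t=p^{1+\rho_0}$. Now (11) says that

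$$(1-p)^{1+\rho_0}-p^{1+\rho_0}-(1-2p)\le0.$$

But this function of $p$ vanishes at $0$ and $1/2$ and is strictly concave between them, so it is positive at $b_2$.

*Case $\rho_0=\rho_2$.* Here $c=(b_1-b_2)/(1-b_2)$. By (10), $b_1\le\mathbf E\hat t\le c+(1-c)b_2=b_1$. Equality forces $\hat p=\hat q=1$ and $\hat t=c+(1-c)z$ almost surely. So some point of the support has $p=q=z\le b_2$ and $t=p(c+(1-c)p)$. Since $\hat t\ge c>0$, (9) shows that $p>0$. With $v=1-2p\in(0,1)$, inequality (11) becomes

$$\operatorname{artanh}(\rho_0v)\ge\rho_0\operatorname{artanh}(v).$$

This contradicts the strict convexity of $\operatorname{artanh}$ on $[0,1)$. □

## 6. CONCLUSIONS

For similarity measures over a fixed alphabet, the design of a hashing scheme reduces to an optimization problem whose size does not depend on the data or the dimension. For data-independent hashing of symmetric additive measures, this problem is a semidefinite program. For data-dependent search it is the pair of inequalities (1), and conditioning on a few data points makes arbitrary data as easy as the hardest random model.

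The constants in Theorem 3 come from a compactness argument and are very large. It would be useful to have an explicit version whose overhead is polynomial in the alphabet size. That would be a step toward measures such as the KL-divergence on unrestricted distributions. We also do not know a closed form for the best exponent in Theorem 5, or whether Theorem 2 holds for general data structures.
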